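\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{reduction}{Reduction}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fmax}{f_{\max}}

\title{\textbf{Maximizing Non-monotone Submodular Functions\\ over Matroid Bases}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
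The approximability of maximizing a non-negative submodular function over the bases of a matroid depends on the fractional base packing number $\nu$ of the matroid. The bounds proved by Vondr\'ak in 2009 for $\nu \leq 2$ are a factor of two apart. We determine the optimal ratio in the value oracle model for every $1 < \nu \leq 1.88$. Up to an arbitrarily small additive error, it is
\[
	\frac{(e-1)(\nu-1)}{e\nu-1} \enspace.
\]
Both the randomized algorithm and the matching hardness improve over the known bounds, and the hardness holds already for two equality cardinality constraints.

For larger values of $\nu$ our bounds do not meet. When the matroid has two disjoint bases, we narrow the range of the optimal ratio from $[0.25, 0.394]$ to $[0.379, 0.388]$, and for $\nu \geq 5$ we get a $(4/9-\eps)$-approximation. Finally, we give a $(4/9-\eps)$-approximation for $\max\{f(S) : |S| = k\}$ for every $k$, improving over the $1/e$ of Feldman, and an optimal $(1/2-\eps)$-approximation for matroids whose ground set is the union of two disjoint bases.
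\end{abstract}

\noindent\textbf{Keywords:} Submodular maximization, matroid base constraint, cardinality constraint

\section{Introduction} \label{sec:intro}

Algorithms for maximizing a non-monotone submodular function usually rely on the freedom to leave elements out of the solution. Many natural constraints deny this freedom. Examples include choosing exactly $k$ elements, meeting a quota in each of several groups, choosing a spanning tree, and allocating all the items in an auction. Each of these asks for a \emph{base} of a matroid. We study the general problem: given a non-negative submodular function\footnote{That is, $f(A) + f(B) \geq f(A \cup B) + f(A \cap B)$ for all $A, B \subseteq \cN$.} $f\colon 2^\cN \to \mathbb{R}^+$ and a matroid $\cM$ on a ground set $\cN$ of size $n$, find a base of $\cM$ maximizing $f$.

Feldman~\cite{F14} showed that for a uniform matroid one can obtain $1/e - o(1)$, which is the ratio of the measured continuous greedy algorithm~\cite{FNS11} for down-monotone constraints. General matroids behave differently, and allow no constant ratio~\cite{V13}. The relevant parameter is the \emph{fractional base packing number} $\nu(\cM)$. This is the largest total weight that can be put on the bases so that every element is covered by a weight of at most $1$. Equivalently, $\nu(\cM) \geq \nu$ if and only if some distribution over bases includes every element with probability at most $1/\nu$.

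For $1 < \nu \leq 2$, Vondr\'ak~\cite{V13} gave a ratio of $\frac12(1 - 1/\nu) - o(1)$, and he proved a hardness of $1 - 1/\nu$ for $\nu = 2, \frac32, \frac43, \dotsc$. Oveis Gharan and Vondr\'ak~\cite{GV11} lowered the hardness for $\nu = 2$ to $1 - e^{-1/2} < 0.394$. As far as we know, these are still the best bounds in this range, and the optimal ratio was not known for any $\nu > 1$. Our main result determines it in most of the range. Let
\[
	\rho^*(\nu) = \frac{(e-1)(\nu-1)}{e\nu-1}
	\qquad\text{and}\qquad
	\nu^* = \frac{e^2-e-1}{e^2-2e} \approx 1.88 \enspace.
\]
The function $\rho^*$ is increasing, and $\rho^*(\nu^*) = 1/e$. All our algorithms are randomized, and their ratios hold in expectation.

\begin{theorem} \label{thm:main}
Fix constants $\nu > 1$ and $\eps > 0$, and consider the maximization of a non-negative submodular function over the bases of a matroid $\cM$ with $\nu(\cM) \geq \nu$.
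\begin{enumerate}
	\item[(a)] If $\nu \leq \nu^*$, then the problem has an efficient $(\rho^*(\nu) - \eps)$-approximation algorithm.
	\item[(b)] For every $\nu$, a $(\rho^*(\nu) + \eps)$-approximation requires exponentially many value oracle queries, even when $\cM$ is a partition matroid with two parts.
\end{enumerate}
\end{theorem}

Thus, for $\nu \leq \nu^*$, two equality cardinality constraints are as hard as an arbitrary matroid. The theorem also yields a tight ratio for the fairness constraints studied by El Halabi et al.~\cite{EMNTT20}, in the regime of demanding lower bounds.

\begin{corollary} \label{cor:fair}
Fix $0 < q \leq 0.468$. Let $\cN$ be partitioned into groups $\cN_i$, and consider the maximization of a non-negative submodular function subject to a feasible system of constraints $|S| \leq k$ and $l_i \leq |S \cap \cN_i| \leq k_i$ with integer bounds, in which $l_i \leq (1-q)|\cN_i|$ for every $i$. Up to an arbitrarily small additive error, the optimal ratio in the value oracle model is $(e-1)q/(e-1+q)$.
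\end{corollary}

We next return to a single equality constraint. A matroid of rank $k$ is \emph{uniformly dense} if some distribution over its bases includes every element with probability exactly $k/n$. Uniform matroids have this property, and so do matroids whose ground set can be partitioned into bases.

\begin{theorem} \label{thm:dense}
Let $\cM$ be a uniformly dense matroid of rank $0 < k < n$, and let $r = \min\{k, n-k\}/n$. For every constant $\eps > 0$, there is an efficient algorithm for maximizing a non-negative submodular function over the bases of $\cM$ whose ratio is
\[
	\frac{4(1-r)}{(3-2r)^2} - \eps \geq \frac49 - \eps \enspace.
\]
\end{theorem}

For $\max\{f(S) : |S| = k\}$, this improves over the $1/e$ of~\cite{F14}. For every $r < 1/2$ it also improves over the ratio $\bigl(1 + 1/(2\sqrt{r(1-r)})\bigr)^{-1}$ of Buchbinder et al.~\cite{BFNS14}. When $\cN$ is the union of two disjoint bases the ratio is $1/2 - \eps$, and $1/2$ cannot be beaten even for uniform matroids~\cite{F14,V13}.

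Our last result interpolates between the methods behind the two theorems. For $\nu > 1$ and $s \in [0,1]$, let
\begin{equation} \label{eq:rho}
	\gamma(s) = \frac{1}{(1+s)e^{1-s} - 1}
	\qquad\text{and}\qquad
	\rho(\nu, s) = \min\left\{\frac{e^{s-1}}{(1+s/2)^2},\ \left(\frac{\nu}{\nu-1} + \gamma(s)\right)^{-1}\right\} \enspace.
\end{equation}
Note that $\rho(\nu, 0) = \min\{1/e, \rho^*(\nu)\}$.

\begin{theorem} \label{thm:large}
For all constants $\nu > 1$, $s \in [0,1]$ and $\eps > 0$, there is an efficient $(\rho(\nu,s) - \eps)$-approximation algorithm for maximizing a non-negative submodular function over the bases of a matroid $\cM$ with $\nu(\cM) \geq \nu$. In particular, one can get $0.379$ for $\nu = 2$, $0.422$ for $\nu = 3$ and $4/9 - \eps$ for $\nu = 5$.
\end{theorem}

We do not determine the optimal ratio for $\nu > \nu^*$. Table~\ref{tbl:results} shows the remaining gaps.

\begin{table}[ht]
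\centering
\begin{tabular}{c|cc|cc}
$\nu$ & Previous ratio & Our ratio & Our hardness & Previous hardness\\ \hline
$5/4$ & $0.100$ & $0.1791\ldots$ & $0.1791\ldots$ & $0.200$\\
$3/2$ & $0.166$ & $0.2791\ldots$ & $0.2791\ldots$ & $0.334$\\
$2$ & $0.250$ & $0.379$ & $0.388$ & $0.394$\\
$3$ & $0.296$ & $0.422$ & no improvement & $0.471$\\
$5$ & $0.355$ & $0.444$ & no improvement & $0.471$
\end{tabular}
\caption{The previous bounds in the first three rows are from~\cite{GV11,V13}. Those in the last two rows follow from~\cite{AL26}, as explained in Section~\ref{ssc:related}.}
\label{tbl:results}
\end{table}

\subsection{Our Techniques}

The algorithm of~\cite{F14} finds two good fractional solutions $y^1 \leq y^2$, one too small and one too large. The segment between them is good as well, and it crosses the hyperplane $\sum_u y_u = k$. A segment, however, cannot be expected to satisfy more than one equality. We replace it with a \emph{box}. For every point $x$ of the base polytope we define a box $[a(x), b(x)]$ that does not depend on $f$. Its lower corner is below some point of the polytope, and its upper corner is above some point of the polytope. For a matroid, this forces the box to meet the polytope.

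We have no control over where the two meet, and so we need a guarantee for \emph{every} point $y$ of the box. We show that $y$ is good up to an error which is linear in $\one_{OPT} - x$. An online gradient method for choosing $x$ then makes the average error small. We prove such guarantees in two ways.

\begin{itemize}
	\item We trace measured continuous greedy backwards from $y$, with the fixed direction $x$, to a starting point that need not be $0$. The usual analysis~\cite{FNS11} pays at every time for the largest coordinate at that time. We average over time first, and only then take the worst coordinate. Hence, an element may be large early if it grows slowly, and it may grow quickly if it starts small. The resulting bound is tight at both extremes, and our hard instance makes the two kinds of elements share one quota.

	\item We view $y$ as the output of the double greedy algorithm~\cite{BFNS15}. Each element needs its own weight in the potential function of the analysis. Since $f$ is non-negative, increasing this weight costs nothing, and thus it suffices to scan the elements in the order of their weights.
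\end{itemize}

Several ingredients come from earlier work. Exponentially weighted gradients appear in the non-oblivious algorithms of Filmus and Ward~\cite{FW14} and Zhang et al.~\cite{ZDCHY22}. The passage from a linear error term to online linear optimization is the linearization approach of Pedramfar and Aggarwal~\cite{PA24}. Lu et al.~\cite{LJPSA26} used it for down-monotone constraints with the point $y = \one - e^{-x}$, which is the lower corner of our box in Theorem~\ref{thm:main}. Double greedy with probabilities set by online learning is due to Roughgarden and Wang~\cite{RW18} (see also~\cite{HLS20}), and unequal weights in its potential function were used in~\cite{BF24,Q22}. Our hard instance combines the directed cut instance of~\cite{V13} with directed hyperedges like those of~\cite{GV11}.

\subsection{Related Work} \label{ssc:related}

Lee et al.~\cite{LMNS10} obtained a ratio of $1/6 - \eps$ for matroids having two disjoint bases, and $1/3 - \eps$ for symmetric functions over the bases of any matroid. For a general convex set containing a point of $\ell_\infty$-norm $h$, the optimal ratio of the continuous problem is $(1-h)/4$~\cite{D22,MF23}. Theorem~\ref{thm:main} shows that base polytopes, where $h = 1/\nu$, allow almost four times as much when $h$ is close to $1$.

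For a matroid \emph{independence} constraint, the ratio $1/e$ of~\cite{FNS11} was eventually improved to $0.401$~\cite{BF24}, and then to $4/9$ by Aggarwal and Lu~\cite{AL26}. The latter work also proves a hardness of about $0.4704$ for uniform matroids. See~\cite{FK26,T27} for further recent work on the optimal ratio. The constant $4/9$ is therefore not new, and we claim no novelty for the consequences of Lemma~\ref{lem:double} for down-monotone constraints. Our contribution is to obtain it for bases.

Results for independence constraints transfer to bases in two simple ways. An independent set can be completed using elements of a random base, which loses a factor of $1 - 1/\nu$ by Lemma~\ref{lem:mixture}. In the other direction, adding many dummy elements turns the constraint $|S| \leq k$ into a base constraint with an arbitrarily large $\nu$.

\section{Preliminaries} \label{sec:prelim}

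We write $S + u$ and $S - u$ for $S \cup \{u\}$ and $S \setminus \{u\}$. The characteristic vector of $S$ is $\one_S$, and $\one = \one_\cN$. Scalar functions, inequalities and the maximum $\vee$ are applied to vectors coordinate-wise. For $y \in [0,1]^\cN$, the random set $\cR(y)$ includes each element $u$ independently with probability $y_u$. The multilinear extension of $f$ is $F(y) = \bE[f(\cR(y))]$. By submodularity, each partial derivative $\partial_u F(y)$ is non-increasing in $y$. We let $\fmax = \max_{S \subseteq \cN} f(S)$, and denote by $OPT$ an optimal \emph{base}.

We access $f$ through a value oracle and $\cM$ through an independence oracle. An algorithm is efficient if it runs in polynomial time. We describe the algorithms with exact real arithmetic, as the errors caused by finite precision can be absorbed in $\eps$.

Let $\cP$ be the base polytope of $\cM$, and let $\cP_I$ be its independence polytope, which consists of the non-negative vectors lying below some point of $\cP$. Then $\nu(\cM) \geq \nu$ if and only if some $p \in \cP$ obeys $p \leq \one/\nu$. One can efficiently compute Euclidean projections onto $\cP$, and the largest amount by which a given coordinate of a point can be raised within $\cP_I$~\cite{F05}. Pipage rounding~\cite{CCPV11,V13} efficiently converts any $y \in \cP$ into a random base of expected value at least $F(y)$. In particular, $F(y) \leq f(OPT)$ for every $y \in \cP$.

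\begin{lemma}[{\rm Lemma 2.2 of~\cite{BFNS14}, rephrased}] \label{lem:mixture}
Let $f$ be non-negative and submodular, and let $\mu$ assign a non-negative weight to every subset of $\cN$. Then, for every $S \subseteq \cN$,
\[
	\sum_{R \subseteq \cN} \mu(R) f(S \cup R) \geq f(S) \cdot \min_{u \in \cN} \sum_{R \not\ni u} \mu(R) \enspace.
\]
\end{lemma}

The original lemma is the case in which $\mu$ is a distribution and $S = \varnothing$. The above form follows by normalizing $\mu$ and considering the function $f(S \cup \cdot)$. The next lemma is the linking property of base polytopes (see~\cite{FT88}). We include its short proof.

\begin{lemma} \label{lem:linking}
Let $a \leq b$ be vectors in $[0,1]^\cN$ such that $a \leq p'$ and $p'' \leq b$ for some $p', p'' \in \cP$. Then one can efficiently find a point $y \in \cP$ with $a \leq y \leq b$.
\end{lemma}
\begin{proof}
Start with $y = a \in \cP_I$, and raise each coordinate in turn as much as possible subject to $y \in \cP_I$ and $y \leq b$. The result is a maximal vector of $\{y \in \cP_I : y \leq b\}$. Since $\cP_I$ is a polymatroid, all such maximal vectors have the same sum of coordinates~\cite{E70}. One of them is $p''$. Hence, this sum is the rank of $\cM$, and $y \in \cP$.
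\end{proof}

\section{From Boxes to Algorithms} \label{sec:framework}

This section describes the algorithm shared by all our positive results. We begin with a simple reduction.

\begin{reduction} \label{re:loops}
We may assume that every element belongs to some base and is missing from some base.
\end{reduction}
\begin{proof}
Deleting an element that belongs to no base changes neither the bases nor their values. An element belonging to every base cannot exist if $\nu(\cM) > 1$, and this inequality holds in all our theorems.
\end{proof}

Let $\Lambda = f(\varnothing) + \sum_{u \in \cN} f(\{u\})$. The next lemma lets us convert additive errors into multiplicative ones.

\begin{lemma} \label{lem:scale}
$\fmax \leq \Lambda \leq 8n^3 \cdot f(OPT)$.
\end{lemma}
\begin{proof}
The first inequality follows from submodularity and non-negativity. For the second, choose for every element one base containing it and one avoiding it. The average $x \in \cP$ of these $2n$ bases has all its coordinates in $[\delta, 1-\delta]$, where $\delta = 1/(2n)$.

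Let $S$ be any set and let $R = \cR(x)$. Conditioned on $R \setminus S$, the function $D \mapsto f((S \cup R) \setminus D)$ is non-negative and submodular, and each element belongs to $D = S \setminus R$ with probability at most $1 - \delta$. Two applications of Lemma~\ref{lem:mixture} therefore give
\[
	f(OPT) \geq F(x) \geq \delta \cdot \bE[f(S \cup R)] \geq \delta^2 f(S) \enspace.
\]
Thus, $\Lambda \leq (n+1)\fmax \leq 8n^3 \cdot f(OPT)$.
\end{proof}

If $\Lambda = 0$ then every base is optimal, so we assume $\Lambda > 0$. We now formalize the notion of being good up to a linear error.

\begin{definition} \label{def:certificate}
Let $x, y \in [0,1]^\cN$. A \emph{$\rho$-certificate} for $(x,y)$ is a random vector $\ell \in [-\fmax, \fmax]^\cN$ that can be sampled efficiently given $x$ and $y$, and obeys
\[
	F(y) \geq \rho \cdot f(S) - \bE[\ell] \cdot (\one_S - x) \qquad \forall\, S \subseteq \cN \enspace.
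\]
\end{definition}

Since $f$ is non-negative, a $\rho$-certificate is also a certificate for every smaller value of $\rho$.

\begin{proposition} \label{prop:framework}
Let $a, b\colon [0,1] \to [0,1]$ be efficiently computable functions such that, for every $x \in \cP$,
\begin{enumerate}
	\item[(i)] the vectors $a(x)$ and $b(x)$ obey the conditions of Lemma~\ref{lem:linking}, and
	\item[(ii)] there is a $\rho$-certificate for $(x,y)$ whenever $a(x) \leq y \leq b(x)$.
\end{enumerate}
Then Algorithm~\ref{alg:box} is efficient, and returns a base of expected value at least $(\rho - \eps) \cdot f(OPT)$.
\end{proposition}

\begin{algorithm}[ht]
\caption{\textsf{Box Ascent}$(f, \cM, a, b, \eps)$} \label{alg:box}
\DontPrintSemicolon
Set $J \gets \lceil 64n^8/\eps^2 \rceil$, $\eta \gets 1/(\Lambda\sqrt{J})$ and $L^0 \gets \one_\varnothing$.\;
\For{$j = 1$ \KwTo $J$}{
	Let $x^j$ be the Euclidean projection of $\eta L^{j-1}$ onto $\cP$.\;
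	Use Lemma~\ref{lem:linking} to find $y^j \in \cP$ with $a(x^j) \leq y^j \leq b(x^j)$.\;
	Sample a $\rho$-certificate $\ell^j$ for $(x^j, y^j)$, and let $L^j \gets L^{j-1} + \ell^j$.\;
}
Pick $j \in \{1, \dotsc, J\}$ uniformly at random, and return the pipage rounding of $y^j$.\;
\end{algorithm}

The analysis uses the standard regret bound for lazy projected gradient ascent, which we prove for completeness.

\begin{lemma} \label{lem:regret}
It always holds that $\sum_{j=1}^J \ell^j \cdot (\one_{OPT} - x^j) \leq n\Lambda\sqrt{J}$.
\end{lemma}
\begin{proof}
Let $\Psi(L) = \max_{x \in \cP} \{L \cdot x - \|x\|_2^2/(2\eta)\}$. For $L = L^{j-1}$ the maximum is attained at $x^j$. For every $x \in \cP$, strong concavity and the AM--GM inequality give, respectively,
\[
	L^{j-1} \cdot x - \frac{\|x\|_2^2}{2\eta} \leq \Psi(L^{j-1}) - \frac{\|x - x^j\|_2^2}{2\eta}
	\quad\text{and}\quad
	\ell^j \cdot x \leq \ell^j \cdot x^j + \frac{\|x - x^j\|_2^2}{2\eta} + \frac{\eta\|\ell^j\|_2^2}{2} \enspace.
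\]
Adding them shows that $\Psi(L^j) \leq \Psi(L^{j-1}) + \ell^j \cdot x^j + \eta n\Lambda^2/2$. Moreover, $\Psi(L^0) \leq 0$ and $\Psi(L^J) \geq L^J \cdot \one_{OPT} - n/(2\eta)$. Hence, the sum in the lemma is at most $n/(2\eta) + \eta J n\Lambda^2/2 = n\Lambda\sqrt{J}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:framework}]
There are polynomially many steps, and each is efficient. Apply Definition~\ref{def:certificate} with $S = OPT$, conditioned on everything that precedes the sampling of $\ell^j$. Taking expectations and averaging over $j$, we get
\[
	\frac1J \sum_{j=1}^J \bE[F(y^j)] \geq \rho \cdot f(OPT) - \frac{n\Lambda}{\sqrt{J}} \geq (\rho - \eps) \cdot f(OPT) \enspace,
\]
where we used Lemmata~\ref{lem:regret} and~\ref{lem:scale}. The rounding loses nothing in expectation.
\end{proof}

\section{The Optimal Ratio for Small Packing Numbers} \label{sec:main}

This section is devoted to Theorem~\ref{thm:main} and Corollary~\ref{cor:fair}.

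\subsection{Proof of the Positive Part of Theorem~\ref{thm:main}} \label{ssc:positive}

Theorem~\ref{thm:main} needs only the case $s = 0$ of the following definitions. We allow a general $s$ so that they can be reused in Section~\ref{sec:large}. Fix $\nu > 1$ and $s \in [0,1]$. Let $T = 1 - s$, and let $\gamma = \gamma(s)$ and $\rho = \rho(\nu,s)$ be as in~\eqref{eq:rho}. Our box is given by
\begin{equation} \label{eq:box}
	a(x) = 1 - \frac{e^{-Tx}}{1+sx}
	\qquad\text{and}\qquad
	b(x) = 1 - \rho \cdot \bigl(1 + \gamma(1-x)\bigr) \enspace.
\end{equation}
We also define, for $d \in [0,1]$,
\[
	\varphi(d) = \frac{s e^{-Td}}{1+sd} + \int_0^T e^{-td}\,dt \enspace.
\]

\begin{lemma} \label{lem:scalar}
For every $d \in [0,1]$, $\;1/\varphi(d) \leq 1 + \gamma d \leq (1+sd)e^{Td}$.
\end{lemma}
\begin{proof}
We have $(1+sd)e^{Td} \geq (1+sd)(1+Td) \geq 1 + d$. For $d = 1$ this shows that $\gamma \leq 1$, and the right inequality follows.

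The left inequality holds for $d = 0$ since $\varphi(0) = s + T = 1$. For $d > 0$, let $g(d) = e^{-Td}/(1+sd)$, and note that $\varphi(d) = (1 - g(d))/d$. Thus, the inequality is equivalent to $H(d) \leq \gamma$, where
\[
	H(d) = \frac{1}{1 - g(d)} - \frac1d \enspace.
\]
As $H(1) = \gamma$, it suffices to show that $H' \geq 0$ on $(0,1]$. Since $g' = -g \cdot (1 + sTd)/(1+sd)$, this amounts to
\[
	\frac{(1-g)^2}{g} \geq \frac{d^2(1 + sTd)}{1+sd} \enspace.
\]
The last inequality follows by squaring
\[
	\frac{1-g}{\sqrt{g}}
	= \frac{sd\cosh(Td/2) + (2+sd)\sinh(Td/2)}{\sqrt{1+sd}}
	\geq \frac{sd + (2+sd)Td/2}{\sqrt{1+sd}}
	= \frac{d(1 + sTd/2)}{\sqrt{1+sd}} \enspace. \qedhere
\]
\end{proof}

We can now verify that the box meets the base polytope.

\begin{lemma} \label{lem:box}
For every $x \in [0,1]$,
\begin{equation} \label{eq:chain}
	(1 - b(x))e^{Tx} \leq \frac{1 + s(1-x)}{(1+s/2)^2} \leq \frac{1}{1+sx} = (1 - a(x))e^{Tx} \enspace.
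\end{equation}
Moreover, if $\nu(\cM) \geq \nu$, then $a$ and $b$ obey condition (i) of Proposition~\ref{prop:framework}.
\end{lemma}
\begin{proof}
Let $d = 1 - x$. By Lemma~\ref{lem:scalar}, $(1 - b(x))e^{Tx} \leq \rho e^{T}(1+sd)$, and by~\eqref{eq:rho}, $\rho e^T \leq (1+s/2)^{-2}$. This proves the first inequality of~\eqref{eq:chain}. The second is the AM--GM inequality $(1+sd)(1+sx) \leq (1+s/2)^2$. In particular, $0 \leq a \leq b \leq 1$.

Now let $x \in \cP$. Since $1 + sx_u \leq e^{sx_u}$, we have $a(x) \leq \one - e^{-x} \leq x$, so the lower corner is below a point of $\cP$. For the upper corner, \eqref{eq:rho} gives $1 - \rho\gamma \geq \rho\nu/(\nu-1)$. Hence, $\rho\gamma \in [0,1]$ and $1 - \rho\gamma - \rho \geq (1 - \rho\gamma)/\nu$. Taking $p \in \cP$ with $p \leq \one/\nu$, we get
\[
	b(x) = \rho\gamma \cdot x + (1 - \rho\gamma - \rho) \cdot \one \geq \rho\gamma \cdot x + (1 - \rho\gamma) \cdot p \enspace,
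\]
and the rightmost vector belongs to $\cP$ by convexity.
\end{proof}

It remains to construct certificates. The next lemma traces measured continuous greedy backwards from $y$.

\begin{lemma} \label{lem:path}
Let $x, y \in [0,1]^\cN$ obey $(1 - y_u)e^{Tx_u} \leq 1$ for every $u \in \cN$, and define
\[
	y_u(t) = 1 - (1 - y_u)e^{(T-t)x_u} \qquad \forall\, t \in [0,T] \enspace.
\]
One can efficiently sample a vector $\ell$ with $\|\ell\|_\infty \leq (1 - e^{-T})\fmax$ such that, for every $S \subseteq \cN$,
\[
	F(y) \geq e^{-T}F(y(0)) + \int_0^T e^{t-T} F(y(t) \vee \one_S)\,dt - \bE[\ell] \cdot (\one_S - x) \enspace.
\]
\end{lemma}
\begin{proof}
For $T = 0$ take $\ell = 0$. Otherwise, the assumption guarantees $y(t) \in [0,1]^\cN$, and clearly $y(T) = y$. Let
\[
	w_u(t) = F(y(t) \vee \one_{\{u\}}) - F(y(t)) = (1 - y_u(t)) \cdot \partial_u F(y(t)) \enspace.
\]
Since $y_u'(t) = x_u(1 - y_u(t))$, the chain rule gives $\frac{d}{dt}F(y(t)) = x \cdot w(t)$. By submodularity, $\one_S \cdot w(t) \geq F(y(t) \vee \one_S) - F(y(t))$. Therefore,
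\[
	\frac{d}{dt}\left[e^{t-T}F(y(t))\right]
	= e^{t-T}\left[F(y(t)) + x \cdot w(t)\right]
	\geq e^{t-T}\left[F(y(t) \vee \one_S) - w(t) \cdot (\one_S - x)\right] \enspace.
\]
Integration yields the inequality of the lemma, provided that $\bE[\ell] = \int_0^T e^{t-T}w(t)\,dt$. To obtain such a vector, draw $t \in [0,T]$ with density $e^{t-T}/(1 - e^{-T})$, draw $R = \cR(y(t))$, and let $\ell_u = (1 - e^{-T})[f(R + u) - f(R)]$.
\end{proof}

The integral in Lemma~\ref{lem:path} is a weighted sum of values $f(S \cup R)$, in which a set $R$ has the weight $\int_0^T e^{t-T}\Pr[\cR(y(t)) = R]\,dt$. The total weight of the sets avoiding an element $u$ is
\begin{equation} \label{eq:avoid}
	\int_0^T e^{t-T}(1 - y_u(t))\,dt = (1 - y_u)\int_0^T e^{-t(1 - x_u)}\,dt \enspace.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Set $s = 0$. Then $T = 1$, and $\rho = \rho^*(\nu)$ because $\nu \leq \nu^*$. Lemma~\ref{lem:box} gives condition (i) of Proposition~\ref{prop:framework}.

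To verify condition (ii), let $a(x) \leq y \leq b(x)$. Lemma~\ref{lem:path} applies since $y \geq a(x)$. Since $y \leq b(x)$, Lemma~\ref{lem:scalar} shows that, for every $u$, the weight~\eqref{eq:avoid} is
\[
	(1 - y_u) \cdot \varphi(1 - x_u) \geq \rho \cdot \bigl(1 + \gamma(1 - x_u)\bigr) \cdot \varphi(1 - x_u) \geq \rho \enspace.
\]
By Lemma~\ref{lem:mixture}, the integral in Lemma~\ref{lem:path} is thus at least $\rho \cdot f(S)$. As $F(y(0)) \geq 0$, the vector $\ell$ of that lemma is a $\rho$-certificate.
\end{proof}

\subsection{Proof of the Negative Part of Theorem~\ref{thm:main}} \label{ssc:negative}

We use the symmetry gap framework of~\cite{V13}. Consider an instance $\max\{f(S) : S \in \cF\}$ on a ground set $X$, and a group $\mathcal{G}$ of permutations of $X$. Let $\bar{x}$ denote the average of a vector $x$ over $\mathcal{G}$. The instance is \emph{strongly symmetric} if $f$ is invariant under $\mathcal{G}$ and the feasibility of a set $S$ depends only on $\overline{\one_S}$.

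Let $P(\cF)$ be the convex hull of the characteristic vectors of the feasible sets. The \emph{symmetry gap} of the instance is $\max_{x \in P(\cF)} F(\bar{x}) / \max_{x \in P(\cF)} F(x)$. The $j$-th \emph{refinement} of $\cF$ consists of the sets $S \subseteq X \times [j]$ for which the vector $\bigl(|S \cap (\{u\} \times [j])|/j\bigr)_{u \in X}$ belongs to $P(\cF)$.

\begin{theorem}[{\rm Theorem 1.8 of~\cite{V13}}] \label{thm:gap}
Consider a strongly symmetric instance with a non-negative submodular objective and symmetry gap $\beta$. For every $\eps > 0$, any (possibly randomized) $(1+\eps)\beta$-approximation algorithm for maximizing non-negative submodular functions over the refinements of $\cF$ makes exponentially many value oracle queries.
\end{theorem}

Let $m \geq \nu$ be a large integer, let $h = \lceil (\nu-1)m \rceil$, and let $c_m = 1 - (1 - 1/m)^m$. Our ground set consists of three disjoint sets: $A = \{a_1, \dotsc, a_m\}$, $B = \{b_1, \dotsc, b_m\}$ and a set $C$ of size $h$. A set $S$ is feasible if
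\[
	|S \cap A| = 1 \qquad\text{and}\qquad |S \cap (B \cup C)| = m - 1 \enspace.
\]
The objective is
\[
	f(S) = mc_m \cdot |\{i : a_i \in S,\ b_i \notin S\}| + \min\{1, |S \cap A|\} \cdot |C \setminus S| \enspace.
\]
In both terms, the marginal value of every element is non-increasing in $S$, and thus $f$ is non-negative and submodular. Let $\mathcal{G}$ consist of the permutations that permute the indices of $A$ and $B$ in the same way, and permute $C$ arbitrarily. The orbits are $A$, $B$ and $C$, so the instance is strongly symmetric.

\begin{observation} \label{obs:refinement}
Every refinement of this instance is the set of bases of a partition matroid $\cM$ with two parts and $\nu(\cM) \geq \nu$.
\end{observation}
\begin{proof}
A feasible set of a refinement contains exactly a $1/m$ fraction of the copies of $A$, and exactly an $(m-1)/(m+h)$ fraction of the copies of $B \cup C$. There are no other constraints. Both fractions are at most $1/\nu$, so a uniformly random base includes every element with probability at most $1/\nu$.
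\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The set $B - b_1 + a_1$ is feasible, and its value is $mc_m + h$. On the other hand, for every $x \in P(\cF)$, the vector $\bar{x}$ equals $1/m$ on $A$, and its coordinates in $B \cup C$ sum to $m - 1$. Hence,
\[
	F(\bar{x}) = mc_m \sum_{u \in B} \frac{1 - \bar{x}_u}{m} + c_m \sum_{u \in C} (1 - \bar{x}_u) = c_m(h+1) \enspace.
\]
The symmetry gap is therefore at most
\[
	\frac{c_m(h+1)}{mc_m + h} \xrightarrow[m \to \infty]{} \frac{(1 - 1/e)(\nu - 1)}{(1 - 1/e) + (\nu - 1)} = \rho^*(\nu) \enspace.
\]
The claim follows by fixing a large enough $m$ and applying Theorem~\ref{thm:gap} and Observation~\ref{obs:refinement}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:fair}}

Let $\nu = 1/(1-q)$. Then $1 < \nu \leq \nu^*$ and $\rho^*(\nu) = (e-1)q/(e-1+q)$. The constraints in Observation~\ref{obs:refinement} have the form required by the corollary, with two groups and $l_i = k_i$. This proves the hardness.

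For the algorithm, add a group of $2k$ dummy elements that do not affect $f$, give it the bounds $0$ and $k$, and require $|S| = k$. The new problem is equivalent to the original one.

We claim that its feasible sets are the bases of a matroid. Let $S$ and $S'$ be feasible, and let $u \in S \setminus S'$. If $S' \setminus S$ has an element in the group of $u$, then this element can replace $u$ in $S$. Otherwise, $S$ has more elements than $S'$ in this group, and hence fewer in some other group. Any element of $S' \setminus S$ from the latter group can then replace $u$. This verifies the exchange axiom.

Finally, choose $l_i$ uniformly random elements from each original group, and complete them to a base with uniformly random dummy elements. Every element is chosen with probability at most $\max\{1-q, 1/2\} = 1/\nu$, and so Theorem~\ref{thm:main}(a) applies. \qed

\section{Equality Cardinality Constraints and Uniformly Dense Matroids} \label{sec:dense}

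Our goal in this section is Theorem~\ref{thm:dense}. Its proof uses a second kind of certificate, which is based on the double greedy algorithm.

\begin{lemma} \label{lem:double}
Let $s > 0$, and let $x, y \in [0,1]^\cN$ obey $0 < 1 - y_u \leq 1/(1 + sx_u)$ for every $u \in \cN$. Then $(x,y)$ has a $\kappa$-certificate for
\[
	\kappa = \min_{u \in \cN} \frac{s(1 - y_u)}{1 + s(1 - x_u)} \enspace.
\]
\end{lemma}
\begin{proof}
Let $\alpha = 1/s$, and define $\lambda_u$ and $\beta_u$ by
\begin{equation} \label{eq:lambda}
	\lambda_u = \alpha y_u - x_u(1 - y_u) = \beta_u(1 - y_u) - (1 - x_u)y_u \enspace.
\end{equation}
The assumption gives $y_u \geq x_u/(\alpha + x_u)$. Hence, $\lambda_u \geq 0$, and therefore also $\beta_u \geq 0$. Rearranging~\eqref{eq:lambda} yields $1 + \alpha + \beta_u = (1 + \alpha - x_u)/(1 - y_u)$. Name the elements $1, \dotsc, n$ so that $\beta_1 \leq \dots \leq \beta_n$, and let $\beta_0 = 0$. Then $\kappa = 1/(1 + \alpha + \beta_n)$.

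Fix a set $S$ and let $o = \one_S$. For $0 \leq i \leq n$, let $X^i$, $Y^i$ and $O^i$ be the vectors that agree with $y$ on the first $i$ coordinates, and agree on the other coordinates with $\one_\varnothing$, $\one$ and $o$, respectively. Note that $X^i \leq O^i \leq Y^i$, and that all three equal $y$ for $i = n$. Let
\[
	A_i = \partial_i F(X^{i-1}) \enspace, \qquad
	B_i = -\partial_i F(Y^{i-1}) \qquad\text{and}\qquad
	D_i = (1 - y_i)A_i - y_iB_i \enspace.
\]
None of these depends on $S$. Submodularity implies $-B_i \leq \partial_i F(O^{i-1}) \leq A_i$, and in particular $A_i + B_i \geq 0$. Thus,
\begin{align*}
	F(O^{i-1}) - F(O^i)
	&= (o_i - y_i) \cdot \partial_i F(O^{i-1})
	\leq o_i(1 - y_i)A_i + (1 - o_i)y_iB_i\\
	&= x_i(1 - y_i)A_i + (1 - x_i)y_iB_i + (o_i - x_i)D_i\\
	&\leq \alpha y_iA_i + \beta_i(1 - y_i)B_i + (o_i - x_i)D_i\\
	&= \alpha[F(X^i) - F(X^{i-1})] + \beta_i[F(Y^i) - F(Y^{i-1})] + (o_i - x_i)D_i\\
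	&\leq \alpha[F(X^i) - F(X^{i-1})] + [\beta_iF(Y^i) - \beta_{i-1}F(Y^{i-1})] + (o_i - x_i)D_i \enspace.
\end{align*}
Here the second inequality adds $\lambda_i(A_i + B_i) \geq 0$ and uses~\eqref{eq:lambda}, and the last inequality holds since $\beta_{i-1} \leq \beta_i$ and $F \geq 0$. Summing over $i$ and using $F(X^0) \geq 0$, we obtain
\[
	f(S) \leq (1 + \alpha + \beta_n)F(y) + D \cdot (\one_S - x) \enspace.
\]

It remains to sample a vector $\ell$ with $\bE[\ell] = \kappa D$. Estimate each of $A_i$ and $B_i$ without bias, using the marginal value of $i$ with respect to one random set, and plug the estimates into the definition of $\kappa D_i$. The estimates have absolute value at most $\fmax$ and $\kappa \leq 1$, so $|\ell_i| \leq \fmax$.
\end{proof}

\begin{reduction}
For Theorem~\ref{thm:dense}, it suffices to consider the case $r = k/n \leq 1/2$.
\end{reduction}
\begin{proof}
Otherwise, maximize the non-negative submodular function $S \mapsto f(\cN \setminus S)$ over the bases of the dual matroid, which is uniformly dense and has rank $n - k$.
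\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $s = 1/(1-r)$, and let $\kappa = s/(1 + s/2)^2 = 4(1-r)/(3-2r)^2$. Since $s \in [1,2]$, we have $\kappa \in [4/9, 1/2]$. We apply Proposition~\ref{prop:framework} with $\rho = \kappa$ and
\[
	a(x) = 1 - \frac{1}{1+sx} = \frac{x}{1 - r + x}
	\qquad\text{and}\qquad
	b(x) = 1 - \frac{1 + s(1-x)}{(1+s/2)^2} \enspace.
\]
By the AM--GM inequality, $0 \leq a \leq b < 1$. Condition (ii) is immediate from Lemma~\ref{lem:double}.

For condition (i), recall that $p = r\one$ belongs to $\cP$. For a scalar $x \in [0,1]$,
\[
	(1-r)x + r^2 - a(x) = \frac{(1-r)(x-r)^2}{1 - r + x} \geq 0 \enspace.
\]
Hence, for every $x \in \cP$, the vector $a(x)$ is below the point $(1-r)x + rp \in \cP$. The function $b$ is affine with slope $\kappa$, and $b(r) \geq a(r) = r$. Hence, $b(x)$ is above the point $\kappa x + (1 - \kappa)p \in \cP$.
\end{proof}

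\section{Larger Packing Numbers} \label{sec:large}

We now turn to Theorem~\ref{thm:large}. The proof of Theorem~\ref{thm:main}(a) discarded the value $F(y(0))$ of the starting point. Here we use a shorter path, and lower bound this value using Lemma~\ref{lem:double}. It is important that the two contributions are added before the worst element is chosen.

We use the notation of Section~\ref{ssc:positive}, including the box~\eqref{eq:box}. The proof given there for $s = 0$ is valid for $\rho = \rho(\nu, 0)$ and every $\nu > 1$, so we may assume $s > 0$.

\begin{lemma} \label{lem:hybrid}
If $x \in [0,1]^\cN$ and $a(x) \leq y \leq b(x)$, then $(x,y)$ has a $\rho$-certificate.
\end{lemma}
\begin{proof}
Let $d_u = 1 - x_u$, $h_u = (1 + sd_u)/(1 + s/2)^2$ and $\kappa = s/(1 + s/2)^2$. By~\eqref{eq:chain}, $(1 - y_u)e^{Tx_u} \leq 1/(1 + sx_u) \leq 1$. Thus, Lemma~\ref{lem:path} applies. Let $\ell$ be the vector it provides, and let $v = y(0)$. Define a vector $z \leq v$ by
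\[
	1 - z_u = \max\{1 - v_u, h_u\} \enspace.
\]
Using~\eqref{eq:chain} again, $h_u \leq 1 - z_u \leq 1/(1 + sx_u)$.

Let $Q$ be a random set that omits each element $u$, independently, with probability $\pi_u = (1 - v_u)/(1 - z_u)$. Then $\cR(z) \cup Q$ is distributed like $\cR(v)$ when the two sets are independent. For every fixed $Q$, the function $f(Q \cup \cdot)$ is non-negative, submodular and bounded by $\fmax$, and Lemma~\ref{lem:double} gives a $\kappa$-certificate for $(x,z)$ with respect to it. Let $\ell'$ be obtained by sampling $Q$ and then sampling this certificate. Averaging over $Q$, we get for every set $S$,
\[
	F(v) \geq \kappa \cdot \bE[f(S \cup Q)] - \bE[\ell'] \cdot (\one_S - x) \enspace.
\]
Together with Lemma~\ref{lem:path}, this gives
\begin{equation} \label{eq:hybrid}
	F(y) + \bE[\ell + e^{-T}\ell'] \cdot (\one_S - x)
	\geq e^{-T}\kappa \cdot \bE[f(S \cup Q)] + \int_0^T e^{t-T}F(y(t) \vee \one_S)\,dt \enspace.
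\end{equation}

The right side of~\eqref{eq:hybrid} is a weighted sum of values $f(S \cup R)$. Let us bound the weight of the sets $R$ avoiding a given element $u$. By $y_u \leq b(x_u)$ and the first inequality of~\eqref{eq:chain},
\[
	\pi_u = \min\left\{1, \frac{(1 - y_u)e^{Tx_u}}{h_u}\right\} \geq \frac{(1 - b(x_u))e^{Tx_u}}{h_u} \enspace.
\]
Hence, by~\eqref{eq:avoid}, this weight is
\begin{align*}
	e^{-T}\kappa\pi_u + (1 - y_u)\int_0^T e^{-td_u}\,dt
	&\geq (1 - b(x_u))\left[\frac{se^{-Td_u}}{1 + sd_u} + \int_0^T e^{-td_u}\,dt\right]\\
	&= \rho \cdot (1 + \gamma d_u) \cdot \varphi(d_u) \geq \rho \enspace,
\end{align*}
where the last inequality is due to Lemma~\ref{lem:scalar}. By Lemma~\ref{lem:mixture}, the right side of~\eqref{eq:hybrid} is therefore at least $\rho \cdot f(S)$. Finally, $\|\ell + e^{-T}\ell'\|_\infty \leq \fmax$, and so $\ell + e^{-T}\ell'$ is a $\rho$-certificate.
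\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Lemmata~\ref{lem:box} and~\ref{lem:hybrid} give the two conditions of Proposition~\ref{prop:framework}. The numerical claims follow from
\begin{align*}
	\rho(2, 0.37) &= \min\{0.3792\ldots,\ 0.3793\ldots\} \enspace,\\
	\rho(3, 0.84) &= \min\{0.4226\ldots,\ 0.4232\ldots\} \enspace,\\
	\rho(5, 1) &= \min\{4/9,\ 4/9\} \enspace. \qedhere
\end{align*}
\end{proof}

\end{document}
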